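# On the trade-offs generated by Benson-type scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighted form of Benson's scalarization minimizes a positive combination of $m$ objectives over the solutions that are no worse than a reference point. We ask whether the reference point can be fixed so that no later choice of weights produces unbounded trade-offs. Assuming only that a properly efficient solution exists, we prove that at almost every reference point, for all weights at once, every optimal solution satisfies $\text{gain}=O(\text{loss}^{2/m})$ for small losses. The exponent is sharp. Thus proper efficiency is guaranteed for two objectives, while for three or more it can fail on an open set of reference points. We characterize the exponents that can be guaranteed for any Borel set of weights, and find the largest Hausdorff dimension that the exceptional weights can have outside a null set of reference points. For $m\ge3$ objectives on a polytope in $\mathbb R^n$, $n\ge2$, the smoothness class $C^{n-1,1}$ restores proper efficiency, and no class $C^{n-1,\gamma}$ with $\gamma<1$ does.

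**Keywords** Multiobjective programming · Benson's problem · Hybrid scalarization · Proper efficiency · Hausdorff dimension

## 1 Preliminaries

Let $m\ge2$ and consider the problem

$$\min_{x\in X} f(x)=\big(f_1(x),\dots,f_m(x)\big). \tag{MOP}$$

Unless stated otherwise, the nonempty set $X\subseteq\mathbb R^n$ and the map $f$ are arbitrary. Put $Y=f(X)$ and $d=m-1$. Vector inequalities are componentwise, $e$ is a vector of ones, $e_i$ is the $i$th unit vector, and $B$ is the closed Euclidean unit ball. The set of positive weights is $\mathbb R^m_{++}$, and $\Delta=\{\lambda\in\mathbb R^m_{++}:\lambda\cdot e=1\}$.

The largest gain and the largest loss in passing from $z$ to $y$ are

$$G(z,y)=\max_i\,(z_i-y_i)_+,\qquad L(z,y)=\max_i\,(y_i-z_i)_+ .$$

A solution with outcome $z$ is efficient if $y\in Y$ and $L(z,y)=0$ imply $y=z$.

**Definition 1** [12] A solution $\hat x\in X$ with outcome $z=f(\hat x)$ is *properly efficient* if there is $M>0$ such that $G(z,y)\le M L(z,y)$ for all $y\in Y$. The set of these solutions is denoted by $X_{PE}$.

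The next definition is a global form of the higher-order proper efficiency of Ginchev, Guerraggio and Rocca [13].

**Definition 2** Let $0<\alpha\le1$. A solution $\hat x\in X$, or its outcome $z$, is *$\alpha$-proper* if there is $M>0$ such that

$$G(z,y)\le M\max\{L(z,y)^\alpha,\,L(z,y)\}\qquad\text{for all }y\in Y.$$

The condition becomes stronger as $\alpha$ increases, and $\alpha=1$ gives Definition 1. An efficient outcome need not be $\alpha$-proper for any $\alpha$. An example is the origin in the closure of $\{(\exp(-1/t),-t):0<t\le1\}$.

Every minimizer of a positive weighted sum over $X$ is properly efficient [12], so $X_{PE}\neq\emptyset$ when $Y$ is compact. Both $G$ and $L$ satisfy the triangle inequality. Hence, if $\hat y$ is a properly efficient outcome with constant $\hat M$, then

$$G(z,y)\le G(z,\hat y)+\hat M L(\hat y,z)+\hat M L(z,y)\qquad (z\in\mathbb R^m,\ y\in Y). \tag{1}$$

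## 2 Scalarization

For a weight $\lambda\in\mathbb R^m_{++}$ and a reference point $r\in\mathbb R^m$, consider

$$\min\ \lambda\cdot f(x)\qquad\text{s.t.}\qquad f(x)\le r,\quad x\in X. \tag{2}$$

With $r=f(x^0)$ this is the hybrid problem of Guddat et al. [14], and if also $\lambda=e$ it is Benson's problem [2]. Its optimal solutions are efficient, and every efficient solution, proper or not, arises in this way [10]. Soleimani-damaneh and Zamani removed the convexity assumption from a theorem of Benson and obtained the following result, which can also be read off from (1) with $z=r$.

**Theorem A** [18] *If $X_{PE}\ne\emptyset$, then Problem (2) is never unbounded.*

Theorem A leaves open what kind of solutions Problem (2) returns when $X_{PE}\neq\emptyset$. In interactive use one fixes the acceptable levels $r$ and then adjusts the weights, so the weights depend on $r$. This leads to the following notion.

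**Definition 3** A reference point $r$ is *$\alpha$-safe* for $\Lambda\subseteq\mathbb R^m_{++}$ if, for every $\lambda\in\Lambda$, every optimal solution of (2) is $\alpha$-proper. The constant $M$ may depend on the solution.

For convex problems, every strictly feasible $r$ is $1$-safe for all weights, because Lagrange multipliers turn (2) into a weighted sum. For sufficiently smooth or definable data, constraint qualifications hold at almost every right-hand side [5,19]. For one fixed weight, almost-everywhere safety follows readily from Clarke's observation that value functions are calm almost everywhere [8] and the link between calmness and proper efficiency [3,15]. We claim no novelty for that case. Conditions under which a given scalarizing function yields proper efficiency are studied in [21], and properties valid for almost every weight in [17].

These results do not cover all weights simultaneously for general data. We show that in this setting convexity cannot simply be dropped, and we determine exactly what survives without it. We use one fact from real analysis.

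**Theorem B** [7] *A componentwise nondecreasing function $\Phi:\mathbb R^m\to\mathbb R$ is differentiable almost everywhere.*

Let $\pi_j:\mathbb R^m\to\mathbb R^d$ delete the $j$th coordinate; the other coordinates keep their labels. Define

$$w^j(\lambda)=\frac{\pi_j\lambda}{\|\pi_j\lambda\|},\qquad S_j(r)=\pi_j\{y\in Y:y\le r\},\qquad h_j(r,w)=\inf_{p\in S_j(r)}w\cdot p .$$

If $X_{PE}\neq\emptyset$, the sets $S_j(r)$ are bounded by (1).

**Lemma 1** *Let $X_{PE}\ne\emptyset$, and let $z$ be an optimal outcome of (2). Suppose that for every $j$,*

$$h_j(r,w^j(\lambda))-h_j(r+\delta e,w^j(\lambda))=O(\delta^\alpha)\qquad(\delta\downarrow0). \tag{3}$$

*Then $z$ is $\alpha$-proper.*

*Proof* Let $y\in Y$, $L=L(z,y)$ and $G=G(z,y)=z_i-y_i>0$. Efficiency gives $L>0$. By (1), $G/L$ is bounded when $L$ is bounded away from zero. We may therefore assume that $L$ is small, and in particular smaller than every positive slack $r_j-z_j$.

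If $z_j<r_j$ for all $j\ne i$, then $y\le r$. Hence $\lambda\cdot y\ge\lambda\cdot z$, which gives $\lambda_iG\le(\lambda\cdot e)L$.

Otherwise $z_j=r_j$ for some $j\neq i$. Put $w=w^j(\lambda)$. Every feasible outcome $y'$ has $y'_j\le z_j$ and $\lambda\cdot y'\ge\lambda\cdot z$, so $h_j(r,w)=w\cdot\pi_jz$. Since $y\le r+Le$, (3) gives

$$w_iG-\sqrt d\,L\le w\cdot\pi_j(z-y)\le CL^\alpha .$$

In both cases $G=O(L^\alpha)$. □

The answer to our question depends on the following geometric quantity.

**Definition 4** Let $W$ be a set of unit vectors in $\mathbb R^d$ and let $S\subseteq\mathbb R^d$. A *$W$-ladder in $S$* consists of points $p_0,\dots,p_N\in S$ and directions $w_1,\dots,w_N\in W$, $N\ge0$, whose *heights*

$$g_i=\min_{l<i}\,w_i\cdot(p_l-p_i),\qquad i=1,\dots,N,$$

are positive. Let $V_\alpha(W,S)$ be the supremum of $\sum_i g_i^{1/\alpha}$ over all such ladders, with $V_\alpha(W,\emptyset)=0$. Put $V_\alpha(W)=V_\alpha(W,B)$.

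For any ball $S$ of radius $\rho$ we have $V_\alpha(W,S)=\rho^{1/\alpha}V_\alpha(W)$.

**Theorem 1** *Let $0<\alpha\le1$, and let $\Lambda\subseteq\mathbb R^m_{++}$ be a Borel set. The following are equivalent.*

(a) *In every problem with $m$ objectives and $X_{PE}\ne\emptyset$, almost every $r\in\mathbb R^m$ is $\alpha$-safe for $\Lambda$.*

(b) *In every problem with $m$ objectives and compact $Y$, the points that are $\alpha$-safe for $\Lambda$ are dense in $\mathbb R^m$.*

(c) *For each $j$, the set $w^j(\Lambda)$ is a countable union of sets $W$ with $V_\alpha(W)<\infty$.*

*Proof* (c)⇒(a). For each $j$ and each of the countably many sets $W$, the function $\Phi(r)=V_\alpha(W,S_j(r))$ is finite and nondecreasing. By Theorem B, all these functions are differentiable at almost every $r$. Fix such an $r$ for which (2) is feasible.

Let $w\in W$. Any $p\in S_j(r+\delta e)$ with $w\cdot p<h_j(r,w)$ can be appended, with direction $w$, to any ladder in $S_j(r)$. The new height is at least $h_j(r,w)-w\cdot p$. Thus

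$$\big(h_j(r,w)-h_j(r+\delta e,w)\big)^{1/\alpha}\le\Phi(r+\delta e)-\Phi(r)=O(\delta),$$

and Lemma 1 applies.

(a)⇒(b) holds because compactness of $Y$ gives $X_{PE}\neq\emptyset$.

(b)⇒(c). Suppose that (c) fails, say for $j=1$. We construct a counterexample to (b) in four steps.

*Step 1: localization.* Write $\Lambda=\varphi(P)$, where $P$ is a complete separable metric space and $\varphi$ is continuous [16, Theorem 13.7]. Put $\omega=w^1\circ\varphi$. Call a subset of $P$ small if its image under $\omega$ is a countable union of sets with finite $V_\alpha$. By the Lindelöf property, the union of all small open sets is small. Its complement $P_0$ is therefore closed and nonempty, and no nonempty relatively open $U\subseteq P_0$ is small. In particular, $V_\alpha(\omega(U))=\infty$ for every such $U$. Choose one of them, $U^0$, and $\kappa>0$ such that $\lambda_1<\kappa\|\pi_1\lambda\|$ on $\varphi(U^0)$.

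*Step 2: a tree.* A node is a triple $(I,O,U)$, where $I=[a,b)$ is an interval, $O\subset\mathbb R^d$ is a closed ball, and $U$ is a nonempty open subset of $P_0$. The root is $([0,1),B,U^0)$.

Let $(I,O,U)$ have depth $k-1$, and let $\rho$ be the radius of $O$. In the concentric ball of radius $\rho/4$ choose an $\omega(U)$-ladder with

$$\sum_{i=1}^N g_i^{1/\alpha}\ge(4k\sqrt d)^{1/\alpha}|I| .$$

Divide $I$, from left to right, into half-open intervals $I_1,\dots,I_N$ with lengths proportional to $g_i^{1/\alpha}$. Then $k|I_i|^\alpha\le g_i/(4\sqrt d)$.

Put $q_i=p_i+g_ie/(2\sqrt d)$. Since $g_i\le\rho/2$, these points lie in the interior of $O$. For $1\le l<i$,

$$w_i\cdot q_i\le w_i\cdot p_i+g_i/2<w_i\cdot p_l<w_i\cdot q_l .$$

By continuity there are closed balls $O_i\subset\operatorname{int}O$ centered at $q_i$ and nonempty open sets $U_i$ with closure in $U$, all of diameter at most $1/k$, such that

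$$w\cdot p<w\cdot p'\qquad\text{for } w\in\omega(U_i),\ p\in O_i,\ p'\in O_l\cup\{p_l\},\ 1\le l<i, \tag{4}$$

$$p_i\le p-k|I_i|^\alpha e\qquad\text{for } p\in O_i. \tag{5}$$

The children of the node are the triples $(I_i,O_i,U_i)$. The *marker* of the $i$th child is $(\sup I_i,\,p_i)\in\mathbb R^m$. Let $Z\subseteq[0,1]\times B$ be the closure of the set of all markers.

*Step 3: branches.* Fix $t\in(0,1)$. Let $(I^k,O^k,U^k)$ be the node of depth $k$ with $t\in I^k$, and let $(b^k,p^k)$ be its marker. The balls $O^k$ shrink to a point $p^*\in\operatorname{int}B$. By completeness, the sets $U^k$ shrink to a point $\xi$. Put $\lambda=\varphi(\xi)\in\Lambda$ and $w=\omega(\xi)$. By (5),

$$0<b^k-t\le|I^k|,\qquad p^k\le p^*-k|I^k|^\alpha e. \tag{6}$$

Since $p^k\in O^{k-1}$, we have $p^k\to p^*$. Hence $|I^k|\to0$ and $(t,p^*)\in Z$. We claim that

$$(s,p)\in Z,\quad s\le t,\quad p\ne p^*\quad\Longrightarrow\quad w\cdot p>w\cdot p^*. \tag{7}$$

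Choose $k$ with $p\notin O^k$. As $s<b^k$, the point $(s,p)$ is a limit of markers whose first coordinate is less than $b^k$ and whose second component is outside $O^k$. The node of such a marker is, or descends from, a left sibling of one of the nodes of depth $1,\dots,k$ on our branch. Thus $p$ lies in one of the finitely many closed sets $O_l\cup\{p_l\}$ belonging to these siblings. Now (4) proves (7).

*Step 4: the problem.* Let $f$ be the identity on the compact set

$$X=Y=\{(s,\,p-\kappa se):(s,p)\in Z\}\ \cup\ \big([0,1]\times[1,2]^d\big).$$

Take any $r\in(0,1)\times(1,2)^d$ and apply Step 3 with $t=r_1$. Put $z=(t,p^*-\kappa te)$, so that $z\le r$. After scaling, $\lambda=(\lambda_1,w)$ with $\lambda_1<\kappa\le\kappa\,w\cdot e$, and

$$\lambda\cdot(s,p-\kappa se)=w\cdot p-(\kappa\,w\cdot e-\lambda_1)s .$$

On the added box, $\lambda\cdot y\ge1>\lambda\cdot z$. Together with (7), this shows that $z$ is the unique optimal solution of (2).

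By (6), the outcomes $(b^k,p^k-\kappa b^ke)$ have loss at most $|I^k|$ and gain at least $k|I^k|^\alpha$ relative to $z$. So $z$ is not $\alpha$-proper, and no point of $(0,1)\times(1,2)^d$ is $\alpha$-safe for $\Lambda$. □

The unsafe reference points in Step 4 belong to $Y$. They are thus of the form $f(x^0)$ used in [2,14].

We now evaluate condition (c). The use of caps of unit balls below goes back to Dudley [9] and Bronshtein and Ivanov [6]. The layered construction in part (ii) is related to the nested convex sets of infinite total Hausdorff length in [4].

For $p\in\mathbb R^d$, a unit vector $w$ and $0<g\le2$, let

$$\operatorname{cap}(p,w,g)=\{p-b:\ b\in B,\ w\cdot b>1-g\}.$$

This subset of $p+B$ has volume at least $c_d\,g^{(d+1)/2}=c_d\,g^{m/2}$, where $c_d>0$. It misses $p'+B$ whenever $w\cdot(p'-p)\ge g$.

**Lemma 2** *Let $W$ be a set of unit vectors in $\mathbb R^d$.*

(i) *$V_\alpha(W)<\infty$ for $\alpha\le2/(d+1)$.*

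(ii) *If $V_\alpha(W)<\infty$, then $\dim_HW\le2/\alpha-2$. If $V_1(W)<\infty$, then $W$ is finite.*

(iii) *If $W$ is the image of a closed ball of $\mathbb R^s$ under a $C^2$ map, then $V_\alpha(W)<\infty$ for $\alpha\le2/(s+2)$.*

*Proof* (i) For a ladder in $B$, the sets $\operatorname{cap}(p_i,w_i,g_i)$ are pairwise disjoint subsets of $2B$. Hence $\sum g_i^{(d+1)/2}$ is bounded. Since $g_i\le2$, so are the sums of higher powers.

(ii) Let $0<\varepsilon\le1$, and let $u_1,\dots,u_K\in W$ have mutual distances at least $\varepsilon$. Put $J=\lceil\varepsilon^{-2}\rceil$ and $\eta=1/(4J)$. After $p_0=0$, list the points $-(\tfrac12+l\eta)u_i$, for $0\le l<J$ and $1\le i\le K$, in lexicographic order of $(l,i)$, each with direction $u_i$.

In that direction, an earlier layer is higher by at least $\eta$, and another point of the same layer is higher by at least $\varepsilon^2/4\ge\eta$. Therefore $KJ\eta^{1/\alpha}\le V_\alpha(W)$. This gives $K=O(\varepsilon^{2-2/\alpha})$, which proves both assertions.

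(iii) Write the map as $\theta\mapsto w(\theta)$. Choose $C$ so that $\theta\mapsto w(\theta)\cdot p-C\|\theta\|^2$ is concave for every $p\in B$. Consider a ladder in $B$ with directions $w(\theta_i)$, and choose $\theta_0$ arbitrarily. Let $\theta\mapsto q_i\cdot(\theta,1)$ be the tangent at $\theta_i$ of the concave function belonging to $p_i$.

The vectors $q_i\in\mathbb R^{s+1}$ are uniformly bounded. Tangents majorize concave functions, so $(\theta_i,1)\cdot(q_l-q_i)\ge g_i$ for $l<i$. Normalize the vectors $(\theta_i,1)$ and apply (i) in $\mathbb R^{s+1}$. □

**Corollary 1**

(i) *If $X_{PE}\neq\emptyset$, almost every reference point is $(2/m)$-safe for all positive weights. For each $\alpha\in(2/m,1]$ there is a problem with compact $Y$ and a nonempty open set of reference points none of which is $\alpha$-safe for $\mathbb R^m_{++}$.*

(ii) *For $m\ge3$, a Borel set $\Lambda\subseteq\Delta$ satisfies (a) of Theorem 1 with $\alpha=1$ if and only if it is countable.*

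(iii) *A nonempty $s$-dimensional $C^2$ submanifold $\Lambda$ of $\Delta$ satisfies (a) of Theorem 1 if and only if*

$$\alpha\le\frac{2}{2+\min\{s,m-2\}} .$$

*Proof* We apply Theorem 1 and Lemma 2. Part (i) follows because $w^j(\mathbb R^m_{++})$ has dimension $m-2$.

In (ii), condition (c) says that every $w^j(\Lambda)$ is countable, since $V_1\le2$ for a singleton. For $m\ge3$, the vectors $w^1(\lambda),\dots,w^m(\lambda)$ determine $\lambda\in\Delta$.

In (iii), sufficiency follows from parts (i) and (iii) of Lemma 2. For necessity, the derivative of $w^j$ at $\lambda$ has kernel $\operatorname{span}\{\lambda,e_j\}$. Let $T$ be the tangent space of $\Lambda$ at $\lambda$. If $s\le m-2$, some $e_j$ lies outside $T+\mathbb R\lambda$, and then $\dim_Hw^j(\Lambda)\ge s$. If $s=m-1$, then $\dim_Hw^j(\Lambda)=m-2$. Now use Lemma 2(ii). □

For $m=2$, part (i) gives Geoffrion's proper efficiency. For $m\ge3$, part (ii) shows that this conclusion fails for every uncountable Borel family of normalized weights. On the other hand, enlarging the family from weighted sums to all smooth value functions costs nothing further.

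**Theorem 2** *Let $X_{PE}\ne\emptyset$. Almost every $r$ has the following property. For every $u\in C^2(\mathbb R^m)$ with positive partial derivatives, every minimizer of $u(f(x))$ subject to $f(x)\le r$, $x\in X$, is $(2/m)$-proper.*

*Proof* Put $T_j(r)=S_j(r)+\mathbb R^d_+$. Let $r$ be a point of differentiability of all the nondecreasing functions

$$\Phi_{j,N}(r)=\operatorname{vol}\big((T_j(r)+N^{-1}B)\cap[-N,N]^d\big),\qquad N=1,2,\dots$$

Let $z$ be an optimal outcome for $u$. It is efficient. For each $j$ with $z_j=r_j$, let $u_j:\mathbb R^d\to\mathbb R$ be obtained from $u$ by fixing its $j$th argument at $r_j$. By monotonicity, $u_j\ge u_j(\pi_jz)$ on $T_j(r)$. Since $u_j$ is $C^2$, we can fix $N$ so large that, for each such $j$, the open ball of radius $2/N$ about

$$o_j=\pi_jz-\tfrac2N\,w^j(\nabla u(z))$$

misses $T_j(r)$ and lies in $[-N,N]^d$.

As in Lemma 1, it suffices to consider $y\in Y$ with small loss $L>0$ and gain $G=z_i-y_i$. Below, $g_0$ is a sufficiently small constant and $C_0$ a sufficiently large one, both independent of $y$. Put $g=\min\{G,g_0\}$. It is enough to prove $g=O(L^{2/m})$, so we may assume $g>C_0L$.

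The point $y'=z+Le-ge_i$ satisfies $y\le y'$ and $u(y')<u(z)$. Hence $y$ is infeasible, and so $z_j=r_j$ for some $j\ne i$. The point $p=\pi_jy'$ belongs to $T_j(r+Le)$, and a first-order expansion gives $\|p-o_j\|\le2/N-cg$ for a constant $c>0$.

The open balls of radius $1/N$ about $p$ and $o_j$ therefore overlap in a set of volume at least $c'g^{m/2}$. This set is counted in $\Phi_{j,N}(r+Le)$ and not in $\Phi_{j,N}(r)$. Thus $g^{m/2}=O(L)$. □

## 3 Exceptional weights

We next measure how many weights can be bad at a given reference point. Let $E_\alpha(r)$ be the set of $\lambda\in\Delta$ for which (2) has an optimal solution that is not $\alpha$-proper.

**Theorem 3** *Let $m\ge3$. If $X_{PE}\neq\emptyset$, then for almost every $r$,*

$$\dim_HE_\alpha(r)\le m+1-\frac2\alpha\qquad\text{for all }\alpha\in(2/m,1].$$

*There is a problem with $X_{PE}\ne\emptyset$ in which equality holds for all these $\alpha$ and all $r$ in a nonempty open set.*

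*Proof* *Upper bound.* Let $r$ be a feasible reference point at which all the functions $r\mapsto\operatorname{vol}(\operatorname{cl}S_j(r)+B)$ are differentiable. Fix $j$. For $\delta=2^{-k}$ and $g=\delta^\alpha$, let $D_{j,k}$ be the set of unit vectors $w$ with

$$h_j(r,w)-h_j(r+\delta e,w)\ge g .$$

For $w\in D_{j,k}$, let $p_w$ minimize $w\cdot p$ on $\operatorname{cl}S_j(r+\delta e)$. Then $\operatorname{cap}(p_w,w,g)$ lies in

$$\big(\operatorname{cl}S_j(r+\delta e)+B\big)\setminus\big(\operatorname{cl}S_j(r)+B\big),$$

a set of volume $O(\delta)$.

Suppose that a point $p_w-b$ lies in the caps of both $w$ and $w'$. Since $w'\cdot p_{w'}\le w'\cdot p_w$, both $w\cdot b$ and $w'\cdot b$ exceed $1-g$. Hence $\|w-w'\|<2\sqrt{2g}<3\sqrt g$. It follows that $D_{j,k}$ is covered by $O(\delta g^{-m/2})$ balls of radius $3\sqrt g$.

The series $\sum_k\delta g^{(\sigma-m)/2}$ converges for $\sigma>m-2/\alpha$. Thus $D_j=\limsup_kD_{j,k}$ has dimension at most $m-2/\alpha$. By Lemma 1, each $\lambda\in E_\alpha(r)$ has $w^j(\lambda)\in D_j$ for some $j$. Since $(w^j(\lambda),\lambda_j)$ are smooth coordinates on $\Delta$, the bound follows.

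*Sharpness.* Put $q=m-2$. For a vector $c$ of $q$ nonnegative integers with binary expansions $c_i=\sum_{l\ge0}c_{i,l}2^l$, define the digit-reversed number

$$\theta(c)=\sum_{l\ge0}\sum_{i=1}^qc_{i,l}\,2^{-(ql+i)} .$$

Confining $\theta(c)$ to a half-open dyadic interval of length $2^{-ql}$ is the same as prescribing every $c_i$ modulo $2^l$.

Let $\chi:\mathbb R^q\to[0,1]$ be smooth, supported in $(0,1)^q$, and equal to $1$ on $[\frac14,\frac34]^q$. Put $n_k=k!$ and $K=K_k=2^{n_k}$. On $X=[0,1]^q\times[0,1]$ define

$$\Psi_k(a,t)=K^{-2}\Big(\lfloor K^2t\rfloor+\sum_{c\in\{0,\dots,K-1\}^q}\chi(Ka-c)\big(\lfloor K^2t+\theta(c)\rfloor-\lfloor K^2t\rfloor\big)\Big).$$

For fixed $a$ this is a convex combination of two nondecreasing functions of $t$. Its derivatives in $a$ of orders $0,1,2$ are bounded uniformly in $k$ and $t$. For small $\varepsilon>0$, the function

$$F(a,t)=\|a\|^2-t-\varepsilon\sum_{k\ge1}2^{-k}\Psi_k(a,t)$$

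therefore has a Hessian in $a$ with eigenvalues in $[1,3]$. With $C$ large, take

$$f_1=t,\qquad f_{1+i}=F+Ca_i\quad(1\le i\le q),\qquad f_m=F-C\sum_ia_i .$$

Given $(a,t)$, define $\lambda_2,\dots,\lambda_m$ by $\sum_{i\ge2}\lambda_i=1$ and $C(\lambda_m-\lambda_{1+i})=\partial_{a_i}F(a,t)$. They are positive because $C$ is large. For any $\lambda_1\in(0,1)$,

$$\lambda\cdot f(a',t')=\lambda_1t'+F(a',t')-\nabla_aF(a,t)\cdot a'$$

is nonincreasing in $t'$ and convex in $a'$. Hence $(a,t)$ solves (2) whenever $r_1=t$ and $r_i>\sup f_i$ for $i\ge2$. For $t=1$ the constraints are redundant, so $X_{PE}\ne\emptyset$.

Fix $t\in(0,1)$. The map $(\lambda_1,a)\mapsto\lambda/(1+\lambda_1)\in\Delta$ is bi-Lipschitz. It remains to show that

$$A=\{a:(a,t)\text{ is not }\alpha\text{-proper}\}$$

has dimension at least $m-2/\alpha$.

Take $2/m<\beta<\alpha$ and put $\mu=(2/\beta-2)/q\in(0,1)$, $l_k=\lceil\mu n_k\rceil$ and $\eta=2^{-ql_k}$. There is a dyadic interval of length $\eta$ such that, for each $\theta$ in it, $(K^2t+\theta,\,K^2t+\theta+2\eta]$ contains an integer. Let $A_k$ be the union of the cubes $K^{-1}(c+[\frac14,\frac34]^q)$ with $\theta(c)$ in that interval.

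For large $k$ and $a\in A_k$, increasing $t$ by $2\eta K^{-2}$ gives loss at most $2K^{-2/\beta}$ and gain at least $\varepsilon2^{-k}K^{-2}$. Since $\beta<\alpha$, we obtain $\bigcap_{k\ge k_0}A_k\subseteq A$ for large $k_0$.

Each $A_k$ is a product of $q$ subsets of $[0,1]$. Each factor consists of $2^{n_k-l_k}$ intervals of length $2^{-n_k-1}$, repeated with period $2^{l_k-n_k}$. We use the following estimate [11, Example 4.6]: if each interval of stage $k-1$ of a nested construction contains at least $M_k\ge2$ intervals of stage $k$, with gaps at least $\gamma_k$ decreasing to zero, then the limit set has dimension at least

$$\liminf_k\frac{\log(M_1\cdots M_{k-1})}{-\log(M_k\gamma_k)} .$$

Here $M_k\asymp2^{n_k-l_k-n_{k-1}}$ and $\gamma_k\asymp2^{l_k-n_k}$, so each factor of the intersection has dimension at least $1-\mu$. Hausdorff dimension is superadditive under products [11, Chapter 7]. Hence $\dim_HA\ge q(1-\mu)=m-2/\beta$. Let $\beta\uparrow\alpha$. □

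## 4 Smoothness

The counterexamples above have irregular data. The last theorem shows that unbounded trade-offs persist for differentiable objectives on a cube, up to the smoothness at which Sard's theorem excludes them.

Part (i) is the standard argument of [19], combined with Bates' form of Sard's theorem [1]: the critical values of a $C^{n-1,1}$ function of $n$ variables form a null set. The new assertion is (ii). Its first objective is a function with an interval of critical values, in the manner of Whitney [20].

**Theorem 4** *Let $m\ge3$ and $n\ge2$.*

(i) *If $X\subset\mathbb R^n$ is a polytope and $f$ is $C^{n-1,1}$ near $X$, then almost every $r$ is $1$-safe for $\mathbb R^m_{++}$.*

(ii) *There is a problem on $X=[0,1]^n$, with $f\in C^{n-1,\gamma}$ for every $\gamma\in(0,1)$, and a nonempty open set of reference points none of which is $1$-safe for $\mathbb R^m_{++}$.*

*Proof* (i) By the theorems of Sard and Bates, almost every $r$ has the following property: for every face of $X$ and every nonempty index set $I$, $r_I$ is a regular value of $f_I$ on the relative interior of that face.

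Suppose that an optimal outcome $z$ at such an $r$ is improper. Then there are $x^k\in X$ whose gains and losses satisfy $G_k/L_k\to\infty$. By compactness $L_k\to0$, and we may assume $x^k\to\bar x$, where $f(\bar x)\le r$.

Choose $v$ parallel to the smallest face containing $\bar x$, with $\nabla f_i(\bar x)\cdot v\le-2$ whenever $f_i(\bar x)=r_i$. For large $k$, the point $x^k+L_kv$ is feasible for (2). Hence $\lambda\cdot z\le\lambda\cdot f(x^k)+O(L_k)$. This gives $G_k=O(L_k)$, a contradiction.

(ii) Put

$$a_k=k+2,\qquad b_k=36a_k,\qquad N_k=\tfrac12a_kb_k^{\,n-1},\qquad\delta_k=(N_1\cdots N_k)^{-1}.$$

We construct *main boxes* $Q$, their *twins* $Q'$, and numbers $t_Q$. The main box of level $0$ is $X$, with $t_X=0$. We write $cQ$ for the concentric dilate of $Q$ by the factor $c$.

Divide each main box $P$ of level $k-1$ into an $a_k\times b_k\times\dots\times b_k$ grid, and shrink each cell concentrically by the factor $1/3$. The resulting boxes form $a_k$ columns, according to their first projections. Within each column, group the boxes into pairs $(Q,Q')$. Number the $N_k$ pairs by $\nu_Q=0,\dots,N_k-1$ so that $\nu_Q$ is congruent to the column number modulo $a_k$. Set $t_Q=t_P+\nu_Q\delta_k$.

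A box of level $k$ has first side $\ell_k=\prod_{i\le k}(3a_i)^{-1}$ and other sides $\sigma_k=\prod_{i\le k}(3b_i)^{-1}$. Since $N_i\ge2(3a_i)^2$, we have $k\delta_k\le\ell_k^2$.

By rescaling two fixed smooth functions with values in $[0,1]$, choose $\phi_Q$ equal to $1$ on $2Q$ and supported in $\operatorname{int}3Q$, and $\chi_Q$ equal to $1$ on $Q$ and supported in $\operatorname{int}2Q$. Summing over the main boxes of each level $k\ge1$, define

$$\tau=\sum_k\delta_k\sum_Q\big(\nu_Q\phi_Q+(\nu_Q+2)\phi_{Q'}\big),\qquad\psi=\sum_kk\delta_k\sum_Q\chi_{Q'} .$$

In each series the terms of level $k$ have disjoint supports and amplitude at most $2\delta_{k-1}$. With $s=n-1+\gamma<n$, the $C^{n-1,\gamma}$ norm of their sum is at most a constant times

$$\delta_{k-1}\sigma_k^{-s}\le108^{kn}a_k^{\,n}(a_1\cdots a_k)^{s-n}.$$

This is summable, so $\tau,\psi\in C^{n-1,\gamma}$.

Let $\mathcal C$ be the set of points that lie in a main box of every level. On $\mathcal C$ we have $\psi=0$ and $\tau=\sum_k\nu_k\delta_k$, where $\nu_k$ is the number of the box of level $k$ containing the point. Thus $\tau(\mathcal C)=[0,1]$, and $t_R\le\tau\le t_R+\delta_k$ on $\mathcal C\cap R$ for each main box $R$ of level $k$. The sets $2Q'$ are pairwise disjoint, and on one of level $k$ we have $\tau=t_Q+2\delta_k$ and $\psi\le k\delta_k$.

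We claim that for $x\in\mathcal C$ and $x'\in X$ with $\tau(x')\le\tau(x)$,

$$\psi(x')\le(x_1'-x_1)^2+\tau(x)-\tau(x'). \tag{8}$$

We may assume that $x'\in2Q'$ for a twin of some level $k$. Let $R$ be the main box of level $k$ containing $x$. Then $t_R\ge\tau(x)-\delta_k\ge t_Q+\delta_k$.

If the first projections of $R$ and $Q$ differ, their centers are at least $3\ell_k$ apart. Hence $(x_1'-x_1)^2\ge\ell_k^2\ge k\delta_k$.

If the projections coincide, then $\nu_R\equiv\nu_Q\pmod{a_k}$. Since $a_k$ divides $N_k$, the difference $t_R-t_Q$ is a positive multiple of $a_k\delta_k$. Hence $\tau(x)-\tau(x')\ge(a_k-2)\delta_k=k\delta_k$. This proves (8).

Now put $H=x_1^2-2\tau-\psi$ and

$$f_1=\tau,\qquad f_2=H+3x_1,\qquad f_3=H-3x_1 .$$

For $m>3$, repeat $f_3$ and divide its weight among the copies. Let $r_1\in(0,1)$ and $r_i>\max_Xf_i$ for $i\ge2$. Choose $x\in\mathcal C$ with $\tau(x)=r_1$, and take $\lambda=(1,\frac12-\frac{x_1}3,\frac12+\frac{x_1}3)$. Then

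$$\lambda\cdot f(x')-\lambda\cdot f(x)=(x_1'-x_1)^2+\tau(x)-\tau(x')-\psi(x'),$$

so $x$ solves (2) by (8).

Finally, choose $x^k$ with $x^k_1=x_1$ in the twin of the main box of level $k$ containing $x$. Passing from $x$ to $x^k$ increases $f_1$ by at most $2\delta_k$ and decreases every other objective by at least $k\delta_k$. Hence $x$ is not properly efficient. □

## References

1. Bates, S.M.: Toward a precise smoothness hypothesis in Sard's theorem. Proc. Am. Math. Soc. **117**, 279–283 (1993)
2. Benson, H.P.: Existence of efficient solutions for vector maximization problems. J. Optim. Theory Appl. **26**, 569–580 (1978)
3. Benson, H.P., Morin, T.L.: The vector maximization problem: proper efficiency and stability. SIAM J. Appl. Math. **32**, 64–72 (1977)
4. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Am. Math. Soc. **362**, 3319–3363 (2010)
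5. Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. **28**, 1867–1891 (2018)
6. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
7. Chabrillac, Y., Crouzeix, J.-P.: Continuity and differentiability properties of monotone real functions of several real variables. Math. Program. Stud. **30**, 1–16 (1987)
8. Clarke, F.H.: A new approach to Lagrange multipliers. Math. Oper. Res. **1**, 165–174 (1976)
9. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
10. Ehrgott, M.: Multicriteria Optimization. Springer, Berlin (2005)
11. Falconer, K.: Fractal Geometry, 2nd edn. Wiley, Chichester (2003)
12. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**, 618–630 (1968)
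13. Ginchev, I., Guerraggio, A., Rocca, M.: Geoffrion type characterization of higher-order properly efficient points in vector optimization. J. Math. Anal. Appl. **328**, 780–788 (2007)
14. Guddat, J., Guerra Vasquez, F., Tammer, K., Wendler, K.: Multiobjective and Stochastic Optimization Based on Parametric Optimization. Akademie-Verlag, Berlin (1985)
15. Huang, X.X., Yang, X.Q.: On characterizations of proper efficiency for nonconvex multiobjective optimization. J. Glob. Optim. **23**, 213–231 (2002)
16. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
17. Klemenc, J., Scagliotti, A.: Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493 (2026)
18. Soleimani-damaneh, M., Zamani, M.: On Benson's scalarization in multiobjective optimization. Optim. Lett. **10**, 1757–1762 (2016)
19. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
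20. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
21. Zamani, M., Soleimani-damaneh, M.: Proper efficiency, scalarization and transformation in multi-objective optimization: unified approaches. arXiv:1907.01965 (2019)
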